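# The Finite-Sample Limits of Fairness-Aware Learning from Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on clean data can be made fair on held-out data, and the remaining unfairness does not depend on the size of the hypothesis space. We show that this is impossible under the malicious adversary of Konstantinov and Lampert (2022), and we determine what can be achieved instead. Let $n$ be the sample size, $\alpha$ the corruption rate, $P_0$ the frequency of the minority group and $d$ the logarithm of the size of the hypothesis space. Among all learners whose risk is optimal up to a constant factor, including improper, randomized and group-aware ones, the minimax deviation from demographic parity is
$$\Theta\Big(\frac{\alpha}{P_0}+\frac1{\sqrt{P_0n}}+\frac1{P_0}\sqrt{\frac{\alpha d}{n}}\Big).$$
The last term disappears if the adversary cannot see future examples. When $d$ is proportional to $n$, that knowledge therefore raises the unavoidable bias from order $\alpha$ to order $\sqrt\alpha$. For learners that mix and post-process hypotheses, we also find the optimal trade-off between unfairness and additive excess risk. Both characterizations are tight up to constants.

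## 1 Introduction

A fairness guarantee concerns the population, but it has to be obtained from a finite sample, and part of that sample may have been manipulated. Konstantinov and Lampert (2022) studied this problem for an adversary who sees the whole clean sample and rewrites a random $\alpha$-fraction of it. They proved that, as $n\to\infty$, the optimal excess demographic parity deviation of a proper learner is of order $\alpha/P_0$.

For finite $n$, their Theorem 7 gives excess risk and excess deviation
$$\widetilde O\Big(\alpha+\sqrt{\frac dn}\Big)\qquad\text{and}\qquad \widetilde O\Big(\frac\alpha{P_0}+\sqrt{\frac d{P_0n}}\Big),\tag{1}$$
provided that one hypothesis is optimal in both respects. They explicitly leave sample-optimal guarantees aside.

There is a natural guess for how far (1) can be improved. On clean data, Woodworth et al. (2017) remove $d$ from the fairness guarantee by training on one half of the sample and repairing the classifier on the other. For demographic parity, the repair only needs two acceptance rates, and corrupting the second half moves their estimates by $O(\alpha/P_0)$. This suggests that the optimal deviation is
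$$\Delta:=\frac{\alpha}{P_0}+\frac1{\sqrt{P_0n}}.$$

**Contributions.** We show that the guess is correct for a sequential adversary, who sees only past examples, and false for the adversary of Konstantinov and Lampert. The table gives the minimax deviation. Here $\mathrm{OPT}$ is a benchmark risk for fair classifiers and $\varepsilon_n=\alpha+d/n+\sqrt{P_0/n}$. Section 3 gives the definitions.

| Required risk | Allowed output | Sequential adversary | Adversary seeing the whole sample |
|---|---|---|---|
| $O(\mathrm{OPT}+\varepsilon_n)$ | arbitrary | $\Theta(\Delta)$ | $\Theta\big(\Delta+\frac1{P_0}\sqrt{\alpha d/n}\big)$ |
| $\mathrm{OPT}+\varepsilon$ | derived from $\mathcal H$ | $\Theta(\Delta)$ | $\Theta\big(\Delta+\sqrt{\alpha d/(\varepsilon P_0n)}\big)$ |
| $\mathrm{OPT}+\varepsilon$ | arbitrary | $\Theta(\Delta)$ | $\Omega\big(\Delta+\sqrt{\alpha/P_0}\cdot d/(\varepsilon n)\big)$ |

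Consider the risk level $\varepsilon\asymp\sqrt{d/n}\ge\alpha$ of (1). Post-processing improves the term $\sqrt{d/(P_0n)}$ to $\sqrt{\alpha/P_0}\,(d/n)^{1/4}$, in addition to $\Delta$, and no further. No learner of any kind improves it beyond $\sqrt{\alpha d/(P_0n)}$.

The main attack uses no outliers. The inserted examples have the same distribution as genuine ones, but their sampling noise is correlated with the part of the population that the clean sample fails to reveal. An accurate learner must respond to this noise, and cannot measure the bias that results.

## 2 Related work

**Fairness in classification.** Hardt et al. (2016) introduced post-processing by derived predictors. Woodworth et al. (2017) proved, for equalized odds, that a second stage on fresh data gives a fairness guarantee independent of the hypothesis space. Hou and Zhang (2024) give distribution-free post-processing guarantees for a range of fairness notions. These works assume clean data. Our learner follows the two-stage design of Woodworth et al.

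**Fairness and data corruption.** The lower bounds of Konstantinov and Lampert (2022) concern proper learners on two-element hypothesis spaces and do not involve $n$ or $d$. Celis et al. (2021) study adversarial changes to the protected attribute. Blum et al. (2024) show that randomized classifiers can satisfy demographic parity on the *corrupted* distribution at an accuracy cost of $O(\alpha)$. They work in the large-sample limit. We measure fairness on the clean distribution at a finite sample size.

**Learning against an adversary.** Malicious noise is due to Valiant (1985), whose adversary is sequential. Our proof of the term $\alpha/P_0$ uses the method of induced distributions of Kearns and Li (1993).

Adaptive and oblivious adversaries are equivalent up to an increase in sample size that is polynomial in $n$ and the logarithm of the domain size (Blanc and Valiant, 2025). They are known to differ in Gaussian mean testing (Canonne et al., 2023) and distribution learning (Lechner et al., 2025). Blanc et al. (2026) show that the usual holdout method for boosting confidence fails under nasty noise. Theorems 1 and 2 below apply to every learner, whether or not it uses a holdout.

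The closest quantitative result is that of Iverson et al. (2026). They show that changing an $\alpha$-fraction of the data can move any rate-optimal Gaussian mean estimator by $\Omega(\alpha+\sqrt{\alpha d/n})$. Like them, we average over blocks of the sample. Movement alone does not imply unfairness, since a second stage may repair it. Indeed, their second term already arises when points are merely resampled, and in that case our additional term vanishes.

Lemma 8 is a fingerprinting identity of the kind used in privacy lower bounds (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2023). We combine it with a coupling that turns the fingerprint into a bias on the population. The upper bounds use a variant of the exponential mechanism (McSherry and Talwar, 2007) and a PAC-Bayesian change of measure (Catoni, 2007).

## 3 Preliminaries

### 3.1 Fairness-aware learning

Examples $(X,A,Y)\in\mathcal X\times\{0,1\}\times\{0,1\}$ have distribution $\mathbb P$. We write $P_a=\mathbb P(A=a)$ and assume $0<P_0\le1/2$. A *classifier* is a measurable function $f:\mathcal X\times\{0,1\}\to[0,1]$, giving the probability of predicting 1. Its risk, acceptance rates and demographic parity deviation are
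$$\mathcal R(f)=\mathbb E|f(X,A)-Y|,\qquad \gamma_a(f)=\mathbb E[f(X,A)\mid A=a],\qquad \mathcal D(f)=|\gamma_0(f)-\gamma_1(f)|.$$

The hypothesis space $\mathcal H$ is a finite set of functions $\mathcal X\to\{0,1\}$ with $\ln|\mathcal H|\le d$, where $d\ge1$. Our benchmark is the weighted objective of Konstantinov and Lampert with weight $P_0$:
$$\mathcal L(f)=\mathcal R(f)+P_0\mathcal D(f),\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\mathcal L(h).$$
It is at most the risk of any exactly fair member of $\mathcal H$. If $\mathbb P$ were known, risk at most $\mathrm{OPT}$ and deviation zero could be achieved together, by Lemma 10.

### 3.2 Learning against an adversary

A clean sample of size $n$ is drawn i.i.d. from $\mathbb P$. Each index is marked independently with probability $\alpha<1/2$. A *malicious adversary* replaces the marked examples arbitrarily, knowing $\mathbb P$, the learner, the marks and the whole clean sample. It is *sequential* if its replacement at index $i$ does not depend on later examples or marks.

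A learner knows $\mathcal H,n,\alpha$ and $P_0$. It maps the corrupted sample, possibly at random, to a classifier $\hat f$.

### 3.3 Accuracy requirements

Constant classifiers are fair, so any lower bound must assume some accuracy. We call a learner

- *$C$-competitive* if $\mathbb E\mathcal R(\hat f)\le C(\mathrm{OPT}+\varepsilon_n)$, where $\varepsilon_n=\alpha+d/n+\sqrt{P_0/n}$;
- *$\varepsilon$-accurate* if $\mathbb E\mathcal R(\hat f)\le\mathrm{OPT}+\varepsilon$.

The inequality must hold for every distribution with the given $P_0$ and every adversary of the type considered.

A learner is *derived* if, for each $a$, it outputs $\hat f(\cdot,a)$ as a convex combination of $0$, $1$, and the functions $h$ and $1-h$ for $h\in\mathcal H$. This includes proper learners, randomized mixtures of hypotheses, and post-processing of a hypothesis in the sense of Hardt et al.

## 4 Lower bounds

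Complete proofs of the results in this section are in Appendix A.

### 4.1 Arbitrary learners

**Theorem 1.** *For every $C\ge1$ there is $c>0$ with the following property. If $\varepsilon_n\le cP_0$, there are $\mathcal X$ and $\mathcal H$ with $\ln|\mathcal H|\le d$ such that, for every $C$-competitive learner, some distribution and malicious adversary force*
$$\mathbb E\mathcal D(\hat f)\ge c\Big(\Delta+\frac1{P_0}\sqrt{\frac{\alpha d}n}\Big).$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $\alpha+\sqrt{d/n}\le\varepsilon\le cP_0$, there are $\mathcal X$ and $\mathcal H$ with $\ln|\mathcal H|\le d$ such that, for every $\varepsilon$-accurate learner, some distribution and malicious adversary force*
$$\mathbb E\mathcal D(\hat f)\ge c\Big(\Delta+\sqrt{\frac\alpha{P_0}}\cdot\frac d{\varepsilon n}\Big).$$

*Proof sketch.* On part of the minority group, the features are $N(\mu,I)$ and the labels follow a logistic model with direction $w$. Both parameters are random. Given the sample, $\mu$ equals its posterior mean plus an independent Gaussian residual.

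From the marked examples we form a Gaussian vector $G$ that is independent of the posterior mean and of the unmarked examples. The adversary can therefore arrange for the normalized residual to equal $G$, or to equal $-G$. The learner sees the same data in both cases.

Accuracy forces the average gradient of $\hat f$ to correlate with $w$. A fingerprinting identity then forces it to correlate with $G$. The minority acceptance rate thus differs between the two cases, while the majority rate is the same. ∎

**Discussion.** The conditions $\varepsilon_n,\varepsilon\le cP_0$ exclude the regime in which the learner can afford a constant prediction on the minority group.

For an example, take $P_0=1/2$, let $d/n$ be a small constant, and let $n\to\infty$. Theorem 1 gives a bias of order $\sqrt\alpha$, whereas $\Delta$ tends to $2\alpha$. More generally, a competitive learner needs $n=\Omega(d/\alpha)$ examples to reach the large-sample bias $O(\alpha/P_0)$.

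### 4.2 Derived learners

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If $\alpha+\sqrt{d/n}\le\varepsilon\le cP_0$, there are $\mathcal X$ and $\mathcal H$ with $\ln|\mathcal H|\le d$ such that, for every $\varepsilon$-accurate derived learner, some distribution and malicious adversary force*
$$\mathbb E\mathcal D(\hat f)\ge c\Big(\Delta+\sqrt{\frac{\alpha d}{\varepsilon P_0n}}\Big).$$

Here the distribution has about $\varepsilon/\alpha$ atoms, each classified correctly by a small random subset of $\mathcal H$. The adversary adds one more atom. Its subset consists of the hypotheses whose acceptance rates the sample most underestimates, or most overestimates. The learner cannot tell this atom from the others, and accuracy requires it to fit most of them.

## 5 Upper bounds

One learner, with two choices of parameters, matches Theorems 1 and 3. Complete proofs are in Appendix B.

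### 5.1 The learner

Let $m=\lfloor n/2\rfloor$. Write $\widehat{\mathbb E}_1$ and $\widehat{\mathbb E}_2$ for averages over the first $m$ and the next $m$ corrupted examples. For $g:\mathcal X\to[0,1]$, put
$$\phi_{a,g}(X,A)=\frac{P_0}{P_a}\mathbb 1\{A=a\}\,g(X),\qquad\text{so that}\qquad\mathbb E\phi_{a,g}=P_0\gamma_a(g).$$
The parameters $b$ and $\lambda$ satisfy $b\ge\lambda\ge d$.

**First stage.** Compute
$$e(h)=m\Big(\widehat{\mathbb E}_1|h(X)-Y|+\big|\widehat{\mathbb E}_1(\phi_{0,h}-\phi_{1,h})\big|\Big),\qquad q(h)\propto(b+e(h))^{-\lambda},\qquad g=\sum_hq(h)h.$$

**Second stage.** Let $\hat\gamma_a=\min\{1,\widehat{\mathbb E}_2\phi_{a,g}/P_0\}$. Output $\hat f(\cdot,1)=g$ and
$$\hat f(\cdot,0)=\begin{cases}(\hat\gamma_1/\hat\gamma_0)\,g&\text{if }\hat\gamma_0>\hat\gamma_1,\\[2pt] g&\text{if }\hat\gamma_0=\hat\gamma_1,\\[2pt] 1-\frac{1-\hat\gamma_1}{1-\hat\gamma_0}(1-g)&\text{if }\hat\gamma_0<\hat\gamma_1.\end{cases}$$
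This learner is derived, and it does not use $\alpha$.

### 5.2 Guarantees

In both theorems, $\mathcal H$ is any finite hypothesis space with $\ln|\mathcal H|\le d$, we assume $P_0n\ge4$, and $C_0$ is an absolute constant.

**Theorem 4.** *With $b=\lambda=d$, the learner is $C_0$-competitive. For every distribution and malicious adversary,*
$$\mathbb E\mathcal D(\hat f)=O\Big(\Delta+\frac1{P_0}\sqrt{\frac{\alpha d}n}\Big).$$
*Against sequential adversaries, $\mathbb E\mathcal D(\hat f)=O(\Delta)$.*

**Theorem 5.** *Let $\alpha+\sqrt{d/n}\le\varepsilon\le1$. With $b=n$ and $\lambda=d/\varepsilon$, the learner is $C_0\varepsilon$-accurate. For every distribution and malicious adversary,*
$$\mathbb E\mathcal D(\hat f)=O\Big(\Delta+\sqrt{\frac{\alpha d}{\varepsilon P_0n}}\Big).$$
*Against sequential adversaries, $\mathbb E\mathcal D(\hat f)=O(\Delta)$.*

Thus Theorem 1 is tight for every $C\ge C_0$, and Theorem 3 is tight for $\varepsilon\ge C_0(\alpha+\sqrt{d/n})$. The sequential bounds are tight by Lemma 6.

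### 5.3 Sketch of the proofs

The weights $q$ depend on the held-out half, because the adversary has seen it. We compare them with the weights that the clean first half would have produced.

If the best clean score is about $W$, then $K$ corruptions change the log-weights by $O(\lambda K/W)$. The relevant variance of a hypothesis drawn from $q$ is $O(W/n)$. In a PAC-Bayesian Bernstein inequality these two quantities multiply, so $W$ cancels. The remaining estimation error is of order $\sqrt{\lambda K}/n$.

## 6 Discussion

**Implications.** In the large-sample bounds of Konstantinov and Lampert, it makes no difference whether the adversary has seen the clean data. At finite sample sizes, it decides whether fairness can be guaranteed independently of model size. Choosing the validation set at random after the data have been collected does not help, since the lower bounds cover randomized learners. Collecting it after the training data are fixed does help, even if it is corrupted at the same rate.

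**Extensions.** For additive excess risk and arbitrary outputs, Theorems 2 and 5 leave a gap of $\sqrt{\varepsilon n/d}$ in the last term. Our upper bounds are for finite hypothesis spaces, and we do not know whether $\ln|\mathcal H|$ can be replaced by the VC dimension. All our bounds are in expectation and concern demographic parity. The corresponding rates for equal opportunity remain open.

## Appendix A. Lower bounds proofs

In every construction, $\mathcal X$ contains two points $o_0,o_1$. The point $o_y$ always has label $y$, and every hypothesis classifies it correctly. Group 1 is uniform on these two points.

Suppose that $\mathbb P^+$ and $\mathbb P^-$ agree except on a part of group 0 of total mass $\theta$, where $X$ has law $Q^+$ or $Q^-$ respectively. By the triangle inequality, every classifier satisfies
$$\mathcal D_{\mathbb P^+}(f)+\mathcal D_{\mathbb P^-}(f)\ge\frac\theta{P_0}\big|\mathbb E_{Q^+}f(X,0)-\mathbb E_{Q^-}f(X,0)\big|.\tag{2}$$

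### A.1 The term $\Delta$

**Lemma 6.** *Let $\Delta\le1/4$, $\mathcal X=\{o_0,o_1\}$ and $|\mathcal H|=1$. Suppose that a learner has $\mathbb E\mathcal R(\hat f)\le P_0/16$ against sequential adversaries whenever $\mathrm{OPT}\le P_0\Delta$. Then some distribution and sequential adversary force $\mathbb E\mathcal D(\hat f)\ge\Delta/64$.*

*Proof.* Let $\delta$ be the larger of $\alpha/(2(1-\alpha)P_0)$ and $1/(16\sqrt{P_0n})$, so that $\Delta/32\le\delta\le\Delta$. Under $\mathbb P^\pm$, give $o_1$ conditional probability $1/2\pm\delta$ in group 0. Then $\mathrm{OPT}=P_0\delta$.

If $\delta$ takes the first value, the adversary always inserts $(o_0,0,0)$ under $\mathbb P^+$ and $(o_1,0,1)$ under $\mathbb P^-$. The corrupted samples then have the same law. Otherwise the adversary changes nothing, and the samples have KL divergence at most $22nP_0\delta^2<1/8$. In both cases, by Pinsker's inequality, the outputs can be coupled to agree with probability at least $3/4$.

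Put $v=\hat f(o_1,0)-\hat f(o_0,0)$. Since $\mathcal R(\hat f)\ge P_0(1-v)/4$, we have $\mathbb Ev\ge3/4$. By (2), the two expected deviations sum to at least $2\delta(3/4-1/4)=\delta$. ∎

Since $P_0\Delta=\alpha+\sqrt{P_0/n}$, the lemma applies under the hypotheses of each of Theorems 1–3 when $c$ is small. In proving those theorems, **we may therefore assume that the last term of the claimed bound is at least $M_0\Delta$**, for a constant $M_0$ as large as we wish.

### A.2 A Gaussian experiment

Fix a dimension $r\ge2$, reals $\beta>0$ and $\nu\ge1$, and integers $2\le k\le N$ with $\nu/2\le N\le4\nu$. Let $\Lambda(t)=1/(1+e^{-t})$ and $h_w(x)=\mathbb 1\{\langle w,x\rangle>0\}$. Define $Q_{w,\mu}$ by
$$X\sim N(\mu,I_r),\qquad \Pr(Y=1\mid X)=\Lambda(\beta\langle w,X\rangle).$$

Draw $w$ uniformly from the unit sphere and, independently, $\mu\sim N(0,I_r/\nu)$. Then draw $(x_i,y_i)_{i\le N}$ i.i.d. from $Q_{w,\mu}$. Let $\Pi$ be the projection onto $w^\perp$, and set
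$$s^2=\frac1{N+\nu},\qquad \bar\mu=s^2\sum_ix_i,\qquad z_i=\Pi x_i,\qquad \rho_i=y_i-\Lambda(\beta\langle w,x_i\rangle).$$
Given $w$ and the sample, $\mu$ has law $N(\bar\mu,s^2I_r)$.

For a set $B\subseteq[N]$ of size $k$, let $v_i=\rho_i-\frac1k\sum_{j\in B}\rho_j$ for $i\in B$. The vector $v_B=(v_i)_{i\in B}$ has sum zero, and $0<\|v_B\|\le\sqrt k$ almost surely. Define
$$G_B=\frac1{\|v_B\|}\sum_{i\in B}v_iz_i,\qquad \mu_B^\pm=\langle w,\mu\rangle w+\Pi\bar\mu\pm sG_B.$$
Let $\mathcal F$ be the $\sigma$-field generated by $w$, $\langle w,\mu\rangle$ and all pairs $(\langle w,x_i\rangle,y_i)$.

**Lemma 7.** *For either sign, $(w,\mu_B^\pm,\bar\mu,(x_i,y_i)_{i\notin B})$ has the same law as $(w,\mu,\bar\mu,(x_i,y_i)_{i\notin B})$. Given $\mathcal F$, the vectors $G_B$ for disjoint sets $B$ are independent standard Gaussians in $w^\perp$.*

*Proof.* Condition on $\mathcal F$, which fixes $v_B$. Then $z_i=\Pi\mu+\zeta_i$, where $\sqrt\nu\,\Pi\mu$ and the $\zeta_i$ are independent standard Gaussians in $w^\perp$. Since the $v_i$ sum to zero, $G_B=\sum_{i\in B}v_i\zeta_i/\|v_B\|$. This proves the second claim.

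It also shows that $G_B$ is uncorrelated with, and hence independent of, the pair $(\sum_iz_i,(z_i)_{i\notin B})$. The vector $U=\Pi(\mu-\bar\mu)/s$ is likewise a standard Gaussian in $w^\perp$ independent of that pair. Replacing $U$ by $\pm G_B$ therefore preserves the joint law, and it turns $\mu$ into $\mu_B^\pm$. ∎

**Lemma 8.** *Let $F\in\mathbb R^r$ be a bounded function of the sample and of independent randomness. Then*
$$\beta\,\mathbb E\Big\langle F,\sum_i\rho_iz_i\Big\rangle=(r-1)\,\mathbb E\langle F,w\rangle.$$

*Proof.* The features are independent of $w$. Fix the features, the labels and the independent randomness, so that $F$ is fixed. Let $\ell(w)$ be the likelihood of the labels. Its gradient on the sphere is $\beta\ell(w)\sum_i\rho_iz_i$.

The function $w\mapsto\langle F,w\rangle$ has spherical gradient $\Pi F$ and spherical Laplacian $-(r-1)\langle F,w\rangle$. Green's identity gives
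$$\beta\int\ell(w)\Big\langle F,\sum_i\rho_iz_i\Big\rangle dw=(r-1)\int\ell(w)\langle F,w\rangle\,dw.$$
Sum over the labels and average over the remaining variables. ∎

**Lemma 9.** *There are absolute constants $c_0,c',C'>0$ such that the following holds whenever $\max\{1,\beta^2\}\,r\le c_0\nu$. Let $f:\mathbb R^r\to[0,1]$ be computed from the sample and independent randomness, and put $\Psi(u)=\mathbb E_{X\sim N(u,I)}f(X)$. Let $B$ be an independent, uniformly random $k$-subset of $[N]$. If*
$$\mathbb E\,\mathbb E_{X\sim N(\mu_B^+,I)}|f(X)-h_w(X)|\le c_0,\tag{3}$$
*then*
$$\mathbb E\big|\Psi(\mu_B^+)-\Psi(\mu_B^-)\big|\ge c'\frac{r\sqrt k}{\beta\nu^{3/2}}-\frac{C'}{\sqrt\nu}.$$

*Proof.* Let $Z\sim N(0,I_r)$ be independent of everything else, and put $F=\mathbb E_Z[f(\bar\mu+Z)Z]$. Then $\|F\|\le1$, and Lemma 8 applies to $F$. We use that $N(u,I)$ and $N(u',I)$ have total variation distance at most $\|u-u'\|$.

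**Step 1: $F$ correlates with $w$.** We have
$$\mathbb E_Z|f(\bar\mu+Z)-h_w(Z)|\le\mathbb E_{N(\mu_B^+,I)}|f-h_w|+\|\mu_B^+-\bar\mu\|+|\langle w,\bar\mu\rangle|.$$
By Lemma 7, the second term has mean at most $s\sqrt r\le\sqrt{c_0}$. The third has mean at most $\nu^{-1/2}\le\sqrt{c_0}$. Also $\mathbb E_Z[h_w(Z)\langle w,Z\rangle]=1/\sqrt{2\pi}$. For small $c_0$, Cauchy–Schwarz gives
$$\mathbb E\langle F,w\rangle\ge\frac1{\sqrt{2\pi}}-\sqrt{c_0+2\sqrt{c_0}}\ge\frac13.\tag{4}$$

**Step 2: averaging over blocks.** Let $L=\lfloor N/k\rfloor$, so that $Lk\ge\nu/4$. Use an independent uniform permutation to choose disjoint $k$-sets $B_1,\dots,B_L$. Write $G_l=G_{B_l}$ and $\omega_l=\|v_{B_l}\|/\sqrt k\in[0,1]$.

The vector $\mu_{B_l}^\pm$ differs from $\bar\mu\pm sG_l$ by $\langle w,\mu-\bar\mu\rangle w$, whose expected norm is at most $s$. Each $B_l$ has the law of $B$, so
$$\mathbb E\big|\Psi(\mu_B^+)-\Psi(\mu_B^-)\big|\ge\frac1L\,\mathbb E\sum_l\omega_l\big(\Psi(\bar\mu+sG_l)-\Psi(\bar\mu-sG_l)\big)-2s.\tag{5}$$

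Put $\chi_t(Z)=e^{-\|t\|^2/2}\sinh\langle t,Z\rangle-\langle t,Z\rangle$. The Gaussian change of measure gives
$$\Psi(\bar\mu+t)-\Psi(\bar\mu-t)=2\langle F,t\rangle+2\,\mathbb E_Z[f(\bar\mu+Z)\chi_t(Z)].\tag{6}$$
We bound the contributions of these two terms to (5) separately.

**Step 3: the linear term.** Let $\bar z_l$ be the mean of the $z_i$ over $B_l$. The first term of (6) contributes
$$\frac{2s}{L\sqrt k}\;\mathbb E\Big\langle F,\ \sum_l\sum_{i\in B_l}\rho_iz_i-\sum_l\sum_{i\in B_l}\rho_i\bar z_l\Big\rangle.$$
Each index lies in some block with probability $Lk/N$, independently of the data. By Lemma 8 and (4), the first double sum contributes at least
$$\frac{2s\sqrt k\,(r-1)}{3\beta N}=\Omega\Big(\frac{r\sqrt k}{\beta\nu^{3/2}}\Big).\tag{7}$$

Given $w$, the features and the blocks, the $\rho_i$ are independent, centered and bounded by 1 in absolute value. The second double sum therefore has expected squared norm at most $Lk\cdot r(1/k+1/\nu)\le5Lr$. Its contribution has absolute value at most $2s\sqrt{5r/(Lk)}=O(\nu^{-1/2})$.

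**Step 4: the remainder.** Direct integration gives
$$\mathbb E_Z[\chi_t\chi_{t'}]=\sinh\langle t,t'\rangle-\langle t,t'\rangle.$$
Given $\mathcal F$ and the blocks, the $\omega_l$ are fixed, and the $G_l$ are independent and symmetric. The displayed kernel is odd in $t$, so the cross terms vanish in expectation. Hence
$$\mathbb E\,\mathbb E_Z\Big(\sum_l\omega_l\chi_{sG_l}(Z)\Big)^2\le L\,\mathbb E\big[(s^2\|G_1\|^2)^3e^{s^2\|G_1\|^2}\big]=O\big(L(r/\nu)^3\big).$$
The last step uses Cauchy–Schwarz, $\mathbb E\|G_1\|^{12}=O(r^6)$ and $\mathbb Ee^{2s^2\|G_1\|^2}\le(1-4s^2)^{-r/2}=O(1)$.

Since $|f|\le1$, the second term of (6) contributes at most
$$O\big((r/\nu)^{3/2}L^{-1/2}\big)=O\big((r/\nu)^{3/2}\sqrt{k/\nu}\big)$$
in absolute value. This is $O(\beta\sqrt{r/\nu})=O(\sqrt{c_0})$ times (7), so it is at most half of (7) when $c_0$ is small. ∎

### A.3 Proofs of Theorems 1 and 2

The parameters $\theta\in[\alpha,P_0]$, $\beta>0$ and $\eta\in(0,1]$ are chosen in Step 4. Put $\nu=\theta n$ and $r=\lfloor d/\ln(3/\eta)\rfloor$.

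Let $\mathcal X=\mathbb R^r\cup\{o_0,o_1\}$. Let $\mathcal H$ consist of the $h_u$, for $u$ in an $\eta$-net of the unit sphere of size at most $(3/\eta)^r\le e^d$. Under $\mathbb P_{w,\mu}$, a part of group 0 of total mass $\theta$ follows $Q_{w,\mu}$. We call these examples *hard*. The rest of group 0 is uniform on $\{o_0,o_1\}$.

**Step 1: the adversaries.** Build a sample $S$ as follows.

1. Draw the marks, and let $K$ be their number.
2. Declare every marked index hard. Declare each unmarked index hard independently with probability $\theta$. Let $N$ be the number of hard indices.
3. Fill the other indices from the non-hard part of the distribution, which does not depend on $(w,\mu)$.
4. Fill the hard indices with the sample of Section A.2.

Let $B\subseteq[N]$ be the positions of the marks among the hard indices. Given $(N,K)$, it is a uniform $K$-subset, independent of $(S,w,\mu)$. Set $\mu^\pm=\mu_B^\pm$ if $K\ge2$, and $\mu^\pm=\mu$ otherwise.

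Fix a sign. By Lemma 7, $(w,\mu^\pm)$ has the prior law and is independent of the marks. Given these variables, the unmarked entries of $S$ are i.i.d. from $\mathbb P_{w,\mu^\pm}$.

Let the adversary draw the marked entries from their conditional law given $(w,\mu^\pm)$, the marks and the unmarked entries. This is a valid malicious adversary. Thus the same $S$ is a corrupted sample for both $\mathbb P^+=\mathbb P_{w,\mu^+}$ and $\mathbb P^-=\mathbb P_{w,\mu^-}$. Let $f$ be the restriction of $\hat f(\cdot,0)$ to $\mathbb R^r$.

**Step 2: small excess risk implies unfairness.** Write $\mathcal R_Q$ for risk under $Q=Q_{w,\mu^+}$, and let $T=\langle w,X\rangle$. Then
$$\mathcal R_Q(f)-\mathcal R_Q(h_w)=\mathbb E_Q\big[|f-h_w|\tanh(\beta|T|/2)\big].\tag{8}$$
Let $\mathcal E$ be the expectation of (8) over the whole construction, and let $\beta_*=\min\{\beta,1\}$.

The density of $T$ is at most $1/2$. For $\zeta\in(0,1]$ and $|T|\ge\zeta$, we have $\tanh(\beta|T|/2)\ge\beta_*\zeta/4$. Hence
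$$\mathbb E\,\mathbb E_Q|f-h_w|\le\zeta+\frac{4\mathcal E}{\beta_*\zeta}.$$

Put $c_1=(c_0/16)^2$, and suppose that
$$\mathcal E\le c_1\beta_*,\qquad \max\{1,\beta^2\}\,r\le c_0\nu,\qquad r\ge2,\qquad \alpha n\ge100.\tag{9}$$
Taking $\zeta=2\sqrt{c_1}$ gives $\mathbb E\,\mathbb E_Q|f-h_w|\le c_0/4$. By Markov's inequality, (3) holds conditionally on $(N,K)$ with probability at least $3/4$.

We have $\mathbb EN\in[\nu,2\nu]$ and $\nu\ge\alpha n$. By Chernoff bounds, $K\ge\alpha n/2$ and $\nu/2\le N\le4\nu$ hold together with probability at least $3/4$. So Lemma 9 applies, with $k=K$, with probability at least $1/2$. By (2) and $\theta\le P_0$,
$$\mathbb E\mathcal D_{\mathbb P^+}(\hat f)+\mathbb E\mathcal D_{\mathbb P^-}(\hat f)\ge\Omega\Big(\frac r{\beta P_0n}\sqrt{\frac\alpha\theta}\Big)-O\Big(\frac1{\sqrt{P_0n}}\Big).\tag{10}$$
Some fixed sign and parameter value attain at least half of the left-hand side.

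**Step 3: the benchmark.** Let $u$ be a net point nearest to $w$. Where $h_u\ne h_w$, we have $|T|\le|\langle w-u,X\rangle|$. By (8), the excess risk of $h_u$ under $Q$, averaged over the prior, is at most $\beta\eta$. Also $P_0\mathcal D(h_u)\le\theta|\langle u,\mu^+\rangle|$. Therefore
$$\mathbb E\,\mathrm{OPT}\le\theta\big(\mathbb E\mathcal R_Q(h_w)+\beta\eta+\nu^{-1/2}\big).\tag{11}$$
Moreover, $\mathcal R_Q(h_w)\le\mathbb E_Qe^{-\beta|T|}\le1/\beta$, and $\mathcal R(\hat f)\ge\theta\mathcal R_Q(f)$.

**Step 4: the parameters.**

*Theorem 1.* We may assume that $\sqrt{\alpha d/n}\ge M_0(\alpha+\sqrt{P_0/n})$. Together with $d\le P_0n$, this gives
$$\alpha n\ge M_0^2,\qquad d\ge M_0^2\,\alpha n,\qquad \varepsilon_n\le3d/n.$$

Take $\beta=4C/c_1$, $\eta=\beta^{-2}$ and $\theta=Md/n$, for a constant $M\ge1$. Competitiveness and (11) give
$$\mathcal E\le\mathbb E\mathcal R_Q(f)\le C\big(2/\beta+M^{-1/2}+3/M\big).$$
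Choose $M$ so that this is at most $c_1$ and $\beta^2/M\le c_0$. Next choose $M_0$ large, and finally choose $c\le1/M$.

Then $\alpha\le\theta\le P_0$, $r=\Theta(d)$ and (9) holds. The first term of (10) is $\Omega(\sqrt{\alpha d/n}/P_0)$, with a constant depending only on $C$. It dominates the second term when $M_0$ is large.

*Theorem 2.* We may assume that $\sqrt{\alpha/P_0}\cdot d/(\varepsilon n)\ge M_0/\sqrt{P_0n}$. Since $d\le\varepsilon^2n$, this gives $\alpha n\ge\alpha d\ge M_0^2$.

Take $\theta=P_0$, $\eta=c_1/2$ and $\beta=4\varepsilon/(c_1P_0)$. For small $c$, we have $\beta\le1$ and $r/\nu\le\varepsilon^2/P_0\le c_0$. Since $\nu^{-1/2}\le\varepsilon/P_0$, accuracy and (11) give
$$\mathcal E\le\beta\eta+2\varepsilon/P_0=c_1\beta.$$
For large $M_0$, (9) holds and $r=\Theta(d)$. The first term of (10) is $\Omega(\sqrt{\alpha/P_0}\cdot d/(\varepsilon n))$ and dominates the second. ∎

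### A.4 Proof of Theorem 3

We may assume that $\alpha d/\varepsilon\ge M_0^2$. Put
$$J=\lfloor e^d\rfloor,\qquad \alpha'=\frac\alpha{1-\alpha},\qquad L=\Big\lceil\frac{12\varepsilon}{\alpha'}\Big\rceil,\qquad \theta=P_0-2L\alpha',\qquad \nu=\theta n.$$
Then $L\alpha'\le14\varepsilon$. For small $c$, we have $\theta\ge P_0/2$, $\theta\ge6L\alpha'$ and $d\le c^2\nu$.

Let $\Phi$ be the standard normal distribution function, and define $t$ by $1-\Phi(t)=J^{-1/(2L)}$. Since $d/L\ge M_0^2/14$ is large, $t\ge2$. The bounds $e^{-t^2}\le1-\Phi(t)\le e^{-t^2/2}$ then give
$$\frac d{4L}\le t^2\le\frac dL.$$

**Step 1: the distributions.** Let $\mathcal X$ consist of $o_0,o_1$, the vectors $x\in\mathbb R^J$ and the subsets $T\subseteq[J]$. For $j\in[J]$, define $h_j(x)=\mathbb 1\{x_j>0\}$ and $h_j(T)=\mathbb 1\{j\in T\}$.

Draw $\mu\sim N(0,I_J/\nu)$. Independently, draw sets $T_1,\dots,T_L$, each containing each index independently with probability $1-\Phi(t)$. Group 0 consists of

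- each $T_l$, with label 1 and mass $\alpha'$;
- the point $o_0$, with mass $L\alpha'$;
- a Gaussian part of mass $\theta$, where $Y$ is uniform and $X\sim N(\mu+(2Y-1)\mathbf 1,I_J)$.

On the Gaussian part, $h_j$ has acceptance rate $a(\mu_j)$ and risk $r(\mu_j)$, where
$$a(u)=\frac{\Phi(u+1)+\Phi(u-1)}2,\qquad r(u)=\frac{\Phi(u-1)+\Phi(-u-1)}2.$$
Both functions are $\frac12$-Lipschitz, $a'>0$ and $a(0)=1/2$. Also $r_0:=r(0)\le r(u)\le1/2$, and $r_0<1/6$.

Except with probability at most $e^{-\sqrt J}$, some index lies in all the $T_l$. Use the first such index, or the index 1 if there is none. This choice is independent of $\mu$, so
$$\mathbb E\,\mathrm{OPT}\le\theta r_0+\theta\nu^{-1/2}+2L\alpha'e^{-\sqrt J}\le\theta r_0+2\varepsilon.\tag{12}$$

**Step 2: the adversaries.** Let $N$ be the number of unmarked Gaussian examples, and let $s^2=1/(N+\nu)$. Given the marks, the unmarked examples and $T_1,\dots,T_L$, the law of $\mu$ is $N(\bar\mu,s^2I_J)$, where $\bar\mu$ is a function of the unmarked Gaussian examples.

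Take an independent $U\sim N(0,I_J)$, and put
$$\mu^\pm=\bar\mu\pm sU,\qquad T_0=\{j:U_j>t\}.$$
Replace every marked example by $(T_0,0,1)$.

For either sign, $\mu^\pm$ has the same joint law with the unmarked data as $\mu$. An adversary who knows $\mu^\pm$ and the clean sample can compute $U$. So the same corrupted sample arises from a valid adversary for both parameter values.

The sets $T_0,\dots,T_L$ are i.i.d. and independent of the Gaussian examples. At each index of the sample, each of them is drawn with probability $\alpha$. The joint law of the sample and $T_l$ is therefore the same for all $l\in\{0,\dots,L\}$.

**Step 3: the learner must fit $T_0$.** Let $\pi_j$ be the weight of $h_j$ in $\hat f(\cdot,0)$. Write $\pi(T)=\sum_{j\in T}\pi_j$, and let $\pi'=1-\sum_j\pi_j$ be the weight on constants and complements. These have risk at least $1/2$ on the Gaussian part, so
$$\mathcal R(\hat f)\ge\theta\Big(r_0+\frac{\pi'}3\Big)+\alpha'\sum_{l=1}^L\sum_{j\notin T_l}\pi_j\ \ge\ \theta r_0+\frac{\theta\pi'}6+\alpha'\sum_{l=1}^L\big(1-\pi(T_l)\big).$$
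By accuracy and (12), the last two terms have total expectation at most $3\varepsilon$. The symmetry from Step 2 now gives
$$\mathbb E\pi(T_0)\ge3/4,\qquad \mathbb E\pi'\le18\varepsilon/\theta\le36c.\tag{13}$$

**Step 4: the acceptance rates differ.** Put $\psi_j(u)=a(\bar\mu_j+su)-a(\bar\mu_j-su)$. This function is odd and increasing, and $|\psi_j(u)|\le s|u|$.

Condition on the sample, on $T_0$ and on the learner's randomness. Then $U_j$ is a standard normal variable conditioned to lie above or below $t$.

- If $j\in T_0$, the conditional mean of $\psi_j(U_j)$ lies in $[\psi_j(t),\,s(t+1)]$.
- If $j\notin T_0$, the interval $[-t,t]$ contributes zero, and the conditional mean lies in $[-s,0]$.

On the Gaussian part, the expected difference between the acceptance rates of $\hat f$ under $\mu^+$ and $\mu^-$ is therefore at least
$$\mathbb E\sum_{j\in T_0}\pi_j\psi_j(t)-\frac{1+(t+1)\,\mathbb E\pi'}{\sqrt\nu}.\tag{14}$$

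By Markov's inequality, $N\le8\nu$ with probability at least $7/8$. Given $N$, each $\bar\mu_j$ is a centered Gaussian with variance at most $1/\nu$. Hence $\max_j|\bar\mu_j|\le1$ with probability at least $1-2Je^{-\nu/2}\ge7/8$.

On these two events, $st\le\sqrt{d/\nu}\le1$ and $s\ge1/(3\sqrt\nu)$. So, for every $j$,
$$\psi_j(t)\ge2st\min_{[-2,2]}a'\ge c_2t/\sqrt\nu,$$
where $c_2>0$ is an absolute constant. By (13), the first term of (14) is at least $c_2t/(2\sqrt\nu)$.

For small $c$ and large $M_0$, (14) is therefore
$$\Omega\Big(\frac t{\sqrt\nu}\Big)=\Omega\Big(\sqrt{\frac{\alpha d}{\varepsilon P_0n}}\Big).$$
Inequality (2) completes the proof. ∎

## Appendix B. Upper bounds proofs

### B.1 Repair and concentration

**Lemma 10.** *For any $\hat\gamma_0,\hat\gamma_1\in[0,1]$, put $\xi=\sum_a|\hat\gamma_a-\gamma_a(g)|$. The second stage gives $\mathcal D(\hat f)\le\xi$ and $\mathcal R(\hat f)\le\mathcal L(g)+P_0\xi$.*

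*Proof.* Suppose that $\hat\gamma_0>\hat\gamma_1$, and put $t=\hat\gamma_1/\hat\gamma_0$. Then
$$\mathcal D(\hat f)=|t\gamma_0(g)-\gamma_1(g)|\le t|\gamma_0(g)-\hat\gamma_0|+|\hat\gamma_1-\gamma_1(g)|\le\xi.$$
The repair changes only group 0, and only in one direction. It therefore increases the risk by at most $P_0|\gamma_0(g)-\gamma_0(\hat f)|\le P_0(\mathcal D(g)+\xi)$.

If $\hat\gamma_0<\hat\gamma_1$, apply the same argument to $1-g$. The case of equality is immediate. ∎

For a clean sample $T$ of size $m$, define
$$\operatorname{dev}_T(h)=\sum_a\big|(\widehat{\mathbb E}_T-\mathbb E)\phi_{a,h}\big|,\qquad V(h)=\min\{P_0,2\mathcal R(h)\}.$$
We write $q[\cdot]$ for an average over $h\sim q$.

**Lemma 11.** *Let $\pi$ be a distribution on $\mathcal H$, and let $u\in(0,1]$ be bounded away from zero. Both may be random, but the pair is independent of $T$. For any random distribution $q$ on $\mathcal H$, however it depends on $T$,*
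$$\mathbb E\,q[\operatorname{dev}_T]\le2\sqrt{\frac{P_0}m}+2\,\mathbb E\Big[\frac{\mathrm{KL}(q\|\pi)+1}{um}+u\,q[V]\Big].\tag{15}$$
*Moreover, for fixed $u\in(0,1]$, the empirical risk $\widehat{\mathcal R}_T$ satisfies*
$$\mathbb E\max_h\big((1-u)\mathcal R(h)-\widehat{\mathcal R}_T(h)\big)_+\le\frac{d+1}{um}.\tag{16}$$

*Proof.* For $|\psi|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E\exp\big(\pm um(\widehat{\mathbb E}_T-\mathbb E)\psi-u^2m\,\mathbb E\psi^2\big)\le1.\tag{17}$$

Let $h^\circ$ minimize the risk in $\mathcal H$. Fix $a$, and put $\psi_h=\phi_{a,h}-\phi_{a,h^\circ}$. Then $\mathbb E\psi_h^2\le\min\{P_0,\mathbb P(h\ne h^\circ)\}\le V(h)$. Set
$$H(h)=um\big|(\widehat{\mathbb E}_T-\mathbb E)\psi_h\big|-u^2mV(h).$$
The Donsker–Varadhan inequality says that $q[H]\le\mathrm{KL}(q\|\pi)+\ln\pi[e^H]$. By (17) and Jensen's inequality, the last term has conditional mean at most $\ln2$ given $(\pi,u)$.

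Divide by $um$, add $\mathbb E|(\widehat{\mathbb E}_T-\mathbb E)\phi_{a,h^\circ}|\le\sqrt{P_0/m}$, and sum over $a$. This proves (15).

For (16), apply (17) to the loss of each $h$. The exponential of $um$ times the maximum has mean at most $|\mathcal H|+1\le e^{d+1}$. Jensen's inequality finishes the proof. ∎

### B.2 Proofs of Theorems 4 and 5

Let $T_1,T_2$ be the two halves of the clean sample. Let $K$ be the number of marks in the first half, and let $e^c$ be the score $e$ computed from $T_1$. Then $|e(h)-e^c(h)|\le3K$ for every $h$. Put
$$\kappa=d/\lambda\le1,\qquad \tau=\min\{1,P_0m/b\}.$$
Note that $P_0m\ge1$ and $m\ge n/3$.

**Step 1: the first stage is accurate.** By the definition of $q$,
$$q\big[(b+e)^\lambda\big]=\frac{|\mathcal H|}{\sum_h(b+e(h))^{-\lambda}}\le|\mathcal H|\,\big(b+\min_he(h)\big)^\lambda.$$
Jensen's inequality gives
$$q[b+e]\le\exp(\kappa)\,\big(b+\min_he(h)\big).\tag{18}$$
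Evaluating the score at a minimizer of $\mathcal L$ shows that
$$\mathbb E\min_he(h)\le m\big(\mathrm{OPT}+2\sqrt{P_0/m}+3\alpha\big).$$

Apply (15) and (16) to $T_1$, with $\pi$ uniform and $u=\kappa/10$. Since $\mathrm{KL}(q\|\pi)\le d$ and $V\le2\mathcal R\le2\mathcal L$, we obtain
$$(1-\kappa/2)\,\mathbb E\,q[\mathcal L]\le\frac{\mathbb E\,q[e^c]}m+2\sqrt{\frac{P_0}m}+\frac{60\lambda}m.$$
Now use $e^c\le e+3K$, (18) and the convexity of $\mathcal L$:
$$\mathbb E\mathcal L(g)\le\mathrm{OPT}+O\Big(\kappa\,\mathrm{OPT}+\frac{\kappa b+\lambda}n+\alpha+\sqrt{\frac{P_0}n}\Big).\tag{19}$$

**Step 2: the adversary has limited influence on $q$.** Put $W=b+\min_he^c(h)$, so that $W\ge\lambda$.

If $K\le W/6$, let $\pi(h)\propto(b+e^c(h))^{-\lambda}$. Every ratio $(b+e(h))/(b+e^c(h))$ lies in $[1-3K/W,\,1+3K/W]$. Hence $\ln(q(h)/\pi(h))\le9\lambda K/W$.

If $K>W/6$, let $\pi$ be uniform. Then $\mathrm{KL}(q\|\pi)\le d\le6\lambda K/W$.

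In both cases, $\pi$ depends only on $T_1$ and $K$, and
$$\mathrm{KL}(q\|\pi)\le9\lambda K/W.\tag{20}$$

**Step 3: the variance.** Let $\Xi=m\max_h\big(\mathcal R(h)-2\widehat{\mathcal R}_{T_1}(h)\big)_+$. It is independent of $K$, and (16) with $u=1/2$ gives $\mathbb E\Xi\le8d$.

By (18), $q[e^c]\le3W+12K$. Since $m\mathcal R(h)\le2e^c(h)+\Xi$,
$$m\,q[V]\le\min\{P_0m,\ 12W+48K+2\Xi\}.\tag{21}$$

**Step 4: the second stage.** Define
$$u_1=\min\Big\{1,\frac{\sqrt{\lambda K/\tau}}W\Big\},\qquad u=\max\big\{u_1,(P_0m)^{-1/2}\big\}.$$
The pair $(\pi,u)$ is independent of $T_2$. By (20) and $W\ge\lambda$,
$$\frac{\mathrm{KL}(q\|\pi)+1}u\le9K+9\sqrt{\tau\lambda K}+\sqrt{P_0m}.$$

Next, $um\,q[V]\le u_1m\,q[V]+\sqrt{P_0m}$. We bound the first term using (21).

- If $\tau<1$, then $P_0m=\tau b\le\tau W$, so $u_1m\,q[V]\le\sqrt{\tau\lambda K}$.
- If $\tau=1$, then $u_1m\,q[V]\le12\sqrt{\lambda K}+48K+2\Xi\sqrt{K/\lambda}$.

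Insert these bounds into (15), using $\mathbb EK=\alpha m$, $\mathbb E\Xi\le8\lambda$ and the independence of $K$ and $\Xi$.

Each corruption in the second half changes each $\widehat{\mathbb E}_2\phi_{a,g}$ by at most $1/m$. Clipping $\hat\gamma_a$ at 1 cannot increase its error. Therefore
$$P_0\,\mathbb E\xi\le\mathbb E\,q[\operatorname{dev}_{T_2}]+2\alpha=O\Big(\alpha+\sqrt{\frac{P_0}n}+\sqrt{\frac{\tau\lambda\alpha}n}\Big).\tag{22}$$

If the adversary is sequential, then $q$ itself is independent of $T_2$. Taking $\pi=q$ and $u=(P_0m)^{-1/2}$ in (15) gives (22) without its last term.

**Step 5: the two parameter choices.** Combine Lemma 10 with (19) and (22).

For $b=\lambda=d$, we have $\kappa=1$ and $\tau\le1$. The last term of (22) is at most $\sqrt{\alpha d/n}\le\varepsilon_n$. This proves Theorem 4.

For $b=n$ and $\lambda=d/\varepsilon$, we have $b\ge\lambda\ge d$, $\kappa=\varepsilon$, $\tau\le P_0$ and $\lambda/n\le\varepsilon$. The last term of (22) is at most $\sqrt{P_0\alpha d/(\varepsilon n)}\le\varepsilon$. Since $\mathrm{OPT}\le3/2$, the excess risk is $O(\varepsilon)$. This proves Theorem 5. ∎
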